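\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathcal T}
\newcommand{\V}{\widetilde V}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{An elementary proof of the invariance principle\\ for sequences of random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balding, Ferrari, Fraiman and Sued used majorizing measures to prove an
invariance principle for the mean distance to an i.i.d.\ sample of random
trees. Their trees have at most $m$ offspring per vertex, and their distance
gives weight $z^k$ to each vertex of generation $k$, with $0<z<m^{-3/2}$. We
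derive this theorem from the finite-dimensional central limit theorem and the
triangle inequality. The proof works for all positive summable weights, in
particular for $0<z<1/m$. Under the same assumption it gives the almost sure
weak convergence of the bootstrapped process.
\end{abstract}

\section{Introduction}\label{s1}

A sample of trees cannot be averaged like a sample of numbers, but its
distances to a fixed tree can. Balding, Ferrari, Fraiman and Sued (2009),
hereafter BFFS, built a statistical theory on this observation. They measure
the distance between two rooted trees by adding weights $\phi(v)$ over the
vertices $v$ that belong to exactly one of them. They then compare $g_n(t)$,
the average distance from a tree $t$ to an i.i.d.\ sample of size $n$, with its
expectation $g(t)$. Their main result (Theorem 5.3 of the arXiv version) is
that $\sqrt n(g_n-g)$ converges weakly, in the supremum norm, to a Gaussian
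process. It assumes at most $m$ offspring per vertex and
$\phi(v)=z^{\gen(v)}$, where $\gen(v)$ is the generation of $v$ and
$0<z<m^{-3/2}$.

We give a short proof of this theorem, valid whenever the weights are positive
and summable. The process $\sqrt n(g_n-g)$ is a series with one term for each
vertex, and the term of $v$ has expected supremum norm at most $\phi(v)/2$,
whatever the value of $n$. So finitely many vertices carry the process up to a
uniformly small error, and the ordinary central limit theorem applies to them.

The proof in BFFS constructs a majorizing measure on the space of trees and
invokes a central limit theorem for Lipschitz processes from Ledoux and
Talagrand (1991). We know of no other proof in print. One could replace the
majorizing measure by a count of covering balls and invoke Jain and Marcus
(1975), but both of these general theorems rest on chaining. The proof below
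needs no chaining, no estimate of the size of the space of trees and no
tightness criterion.

Its two ingredients are known. The expansion of the mean distance over the
vertices appears in Busch et al.\ (2009, formulas (A.4) and (A.5)). They use it
to show that $g$ determines the vertex marginals, and they quote the invariance
principle from BFFS. Cerqueira et al.\ (2017) combine the same expansion with
the multivariate central limit theorem for graphs on a fixed finite vertex set.
Truncation is a classical way to pass to infinitely many coordinates
(Billingsley, 1999, Theorem 3.2). It underlies the central limit theorem for
empirical measures on a countable set (Durst and Dudley, 1980), and our
argument is in essence the easy half of the central limit theorem in $\ell^1$
(see Jain, 1977). We use none of these results. Our contribution is to observe
that the two ingredients together prove the whole theorem of BFFS.

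Section~\ref{s2} describes the space of trees and the expansion.
Section~\ref{s3} recovers the law of large numbers for trees.
Section~\ref{s4}, which depends only on Section~\ref{s2}, proves the invariance
principle. Section~\ref{s5} treats tests and the bootstrap. In Section~\ref{s6}
we show that for $m\ge2$ the majorizing measure condition fails when
$m^{-3/2}\le z<1/m$, and we mention other spaces to which the proof applies.

\section{A metric space of rooted trees}\label{s2}

Fix an integer $m\ge1$ and let $A=\{1,\dots,m\}$. The \emph{vertices} are the
finite words over $A$ whose first letter is $1$. They form a countable set
$\V$, and $\gen(v)$ is the length of the word $v$. A \emph{tree} is a map
$x:\V\to\{0,1\}$ with $x(va)\le x(v)$ for all $v\in\V$ and $a\in A$. The set
$\TT$ of trees is closed in $\{0,1\}^{\V}$, hence compact.

Throughout the paper the weights satisfy
\begin{equation}\label{weights}
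\phi(v)>0\quad\text{for all }v,\qquad \sum_{v\in\V}\phi(v)<\infty .
\end{equation}
The product topology of $\TT$ is then induced by the distance
\[
d(x,t)=\sum_{v\in\V}\phi(v)\,|x(v)-t(v)| .
\]
Generation $k$ has $m^{k-1}$ vertices, so $\phi(v)=z^{\gen(v)}$ satisfies
\eqref{weights} for $0<z<1/m$, and in particular for $0<z<m^{-3/2}$. We write
$C(\TT)$ for the separable Banach space of continuous real functions on $\TT$,
with the supremum norm $\|\cdot\|$.

\paragraph{Random trees}
Let $T,T_1,T_2,\dots$ be independent random trees with a common law $\nu$,
which is an arbitrary Borel probability on $\TT$. The mean distances and the
vertex frequencies are
\[
g(t)=\E\,d(T,t),\quad g_n(t)=\frac1n\sum_{i=1}^n d(T_i,t),\qquad
p(v)=\E\,T(v),\quad p_n(v)=\frac1n\sum_{i=1}^n T_i(v).
\]
For each vertex $v$ define $e_v\in C(\TT)$ by
\[
e_v(t)=\phi(v)\,(1-2t(v)),\qquad\text{so that}\quad \|e_v\|=\phi(v).
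\]
For $a,b\in\{0,1\}$ we have $|a-b|=b+a(1-2b)$. Therefore
$d(x,t)=\sum_v\phi(v)t(v)+\sum_v x(v)e_v(t)$. The first sum does not depend on
$x$, so averaging and subtracting gives
\begin{equation}\label{expansion}
g_n-g=\sum_{v\in\V}\bigl(p_n(v)-p(v)\bigr)\,e_v .
\end{equation}
By \eqref{weights} this series converges absolutely in $C(\TT)$.

\section{Law of large numbers}\label{s3}

A minimizer of $g$ is called a \emph{$d$-mean}, and $\overline T_n$ denotes the
set of minimizers of $g_n$. BFFS obtain the consistency of $\overline T_n$ from
a theorem of Sverdrup-Thygeson (1981) on compact metric spaces. For trees it
can be read off \eqref{expansion}.

\begin{thm}\label{lln}
Under \eqref{weights}, $\|g_n-g\|\to0$ almost surely. If there is only one
$d$-mean $t_0$, then $\sup_{t\in\overline T_n}d(t,t_0)\to0$ almost surely.
\end{thm}

\begin{proof}
Almost surely $p_n(v)\to p(v)$ for every $v$, and then
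$\|g_n-g\|\le\sum_v\phi(v)|p_n(v)-p(v)|\to0$ by dominated convergence. Every
$t\in\overline T_n$ satisfies $g(t)\le g(t_0)+2\|g_n-g\|$. Since $g$ is
continuous and $\TT$ is compact, $g-g(t_0)$ is bounded away from zero outside
each neighborhood of $t_0$. The second claim follows.
\end{proof}

\section{Invariance Principle}\label{s4}

We use three textbook facts (see Dudley, 2002).
\begin{enumerate}
\item[(a)] If $Y_1,Y_2,\dots$ are i.i.d.\ bounded random vectors in $\R^k$, then
$n^{-1/2}\sum_{i\le n}(Y_i-\E Y_i)$ converges in law to the centered normal
vector with the covariance of $Y_1$.
\item[(b)] For any family of square integrable random variables there is a
centered Gaussian family with the same covariances.
\item[(c)] Random elements $\xi_n$ of a separable metric space converge weakly
to $\xi$ if $\E F(\xi_n)\to\E F(\xi)$ for every bounded $1$-Lipschitz real
function $F$.
\end{enumerate}

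\begin{thm}\label{main}
Let $\phi$ satisfy \eqref{weights} and let $T,T_1,T_2,\dots$ be i.i.d.\ random
trees. Then $W_n=\sqrt n\,(g_n-g)$ converges weakly in $C(\TT)$ to a centered
Gaussian process $W$ with continuous paths and covariance
\[
\E\,W(s)W(t)=\Cov\bigl(d(T,s),d(T,t)\bigr),\qquad s,t\in\TT .
\]
\end{thm}

The theorem of BFFS is the case $\phi(v)=z^{\gen(v)}$ with $0<z<m^{-3/2}$.

\begin{proof}
Put $Z_n(v)=\sqrt n\,(p_n(v)-p(v))$, and let $(Z(v),\,v\in\V)$ be a centered
Gaussian family with the covariances of $(T(v),\,v\in\V)$. Both $Z_n(v)$ and
$Z(v)$ have mean zero and variance $p(v)(1-p(v))\le1/4$, so
\begin{equation}\label{half}
\E|Z_n(v)|\le\tfrac12,\qquad \E|Z(v)|\le\tfrac12 .
\end{equation}
By \eqref{expansion}, $W_n=\sum_vZ_n(v)e_v$. Define $W=\sum_vZ(v)e_v$. Almost
surely this series converges absolutely in $C(\TT)$, because
$\E\sum_v|Z(v)|\phi(v)<\infty$.

For a finite set $K\subset\V$, let $W_n^K$ and $W^K$ be the same two sums
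restricted to $v\in K$. The triangle inequality and \eqref{half} give, for
every $n$,
\[
\E\|W_n-W_n^K\|+\E\|W-W^K\|\le\sum_{v\notin K}\phi(v).
\]
Hence, for any bounded $1$-Lipschitz $F:C(\TT)\to\R$,
\begin{equation}\label{key}
|\E F(W_n)-\E F(W)|\le|\E F(W_n^K)-\E F(W^K)|+\sum_{v\notin K}\phi(v).
\end{equation}
The map $y\mapsto F(\sum_{v\in K}y_ve_v)$ is bounded and continuous on $\R^K$,
and $(Z_n(v))_{v\in K}$ converges in law to $(Z(v))_{v\in K}$ by (a). So the
first term on the right of \eqref{key} tends to zero as $n\to\infty$. The
second is arbitrarily small for large $K$. By (c), $W_n$ converges weakly to
$W$.

In particular, $(W(t_j))_{j\le k}$ is the limit in law of $(W_n(t_j))_{j\le k}$
for any trees $t_1,\dots,t_k$. Applying (a) to $Y_i=(d(T_i,t_j))_{j\le k}$
shows that it is centered normal with the stated covariance.
\end{proof}

\section{Statistical applications}\label{s5}

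The one-sample test of BFFS rejects the law $\nu$ when $\|W_n\|$ is large.
Theorem~\ref{main} shows that under this law $\|W_n\|$ converges in
distribution to $\|W\|$, for any weights satisfying \eqref{weights}. If $g_n'$
comes from a second, independent sample with the same law, then
$\sqrt n\,(g_n-g_n')$ converges weakly to the difference of two independent
copies of $W$. The two-sample statistic $\sqrt n\,\|g_n-g_n'\|$ therefore
converges in distribution to $\sqrt2\,\|W\|$.

BFFS suggest the bootstrap for the critical values and leave its validity open.
It can be deduced from the invariance principle by the general theorem of
Gin\'e and Zinn (1990), but the proof above gives it directly. Given the
sample, draw $T_1^*,\dots,T_n^*$ from $T_1,\dots,T_n$ uniformly with
replacement, and let $g_n^*$ be their mean distance function.

\begin{thm}\label{boot}
Under \eqref{weights}, for almost every sequence $T_1,T_2,\dots$, the
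conditional law of $W_n^*=\sqrt n\,(g_n^*-g_n)$ converges weakly in $C(\TT)$ to
the law of $W$.
\end{thm}

\begin{proof}
By the strong law, almost surely the sample covariance of $T(u)$ and $T(v)$
converges to $\Cov(T(u),T(v))$ for all $u,v\in\V$. Condition on a sequence with
this property. As in \eqref{expansion},
\[
W_n^*=\sum_vZ_n^*(v)e_v,\qquad
Z_n^*(v)=n^{-1/2}\sum_{i=1}^n\bigl(T_i^*(v)-p_n(v)\bigr).
\]
The variable $Z_n^*(v)$ is centered with variance $p_n(v)(1-p_n(v))\le1/4$, so
\eqref{half} and \eqref{key} hold with $Z_n^*$ and $W_n^*$ in place of $Z_n$
and $W_n$. For finite $K$, the vector $(Z_n^*(v))_{v\in K}$ is a sum of $n$
independent centered vectors with coordinates bounded by $n^{-1/2}$, and its
covariance matrix converges to that of $(Z(v))_{v\in K}$. By Lindeberg's
theorem it converges in law to $(Z(v))_{v\in K}$. We conclude from \eqref{key}
as before.
\end{proof}

Consequently, if $0<\alpha<1$ and $\|W\|$ has a unique $(1-\alpha)$-quantile,
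the conditional $(1-\alpha)$-quantiles of $\|W_n^*\|$ converge to it almost
surely.

\section{Final remarks}\label{s6}

The condition that BFFS verify is the existence of a probability $\mu$ on $\TT$
with
\begin{equation}\label{mm}
\lim_{\delta\to0}\,\sup_{t\in\TT}\int_0^\delta\sqrt{-\log\mu(B(t,u))}\,du=0,
\end{equation}
where $B(t,u)$ is the $d$-ball of center $t$ and radius $u$. No better choice
of $\mu$ could have extended their range of $z$ to that of Theorem~\ref{main}.

\begin{prop}
Let $m\ge2$ and $\phi(v)=z^{\gen(v)}$ with $m^{-3/2}\le z<1/m$. Then no
probability $\mu$ on $\TT$ satisfies \eqref{mm}.
\end{prop}

\begin{proof}
For $k\ge1$ put $N=m^{k-1}$ and $\delta_k=Nz^k/4$. Let $U$ be uniform among the
$2^N$ trees that contain every vertex of generation less than $k$ and none of
generation greater than $k$. A fixed tree $x$ differs from $U$ at a
Binomial$(N,1/2)$ number of vertices of generation $k$. Such a variable is at
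most $N/4$ with probability at most $e^{-N/8}$ (Hoeffding, 1963), so
$\P(d(x,U)\le\delta_k)\le e^{-N/8}$. Integrating with respect to $\mu(dx)$, we
find a tree $t$ with $\mu(B(t,\delta_k))\le e^{-N/8}$. For this $t$ and
$\delta=\delta_k$, the integral in \eqref{mm} is at least
\[
\delta_k\sqrt{N/8}=\frac{z\,(zm^{3/2})^{k-1}}{8\sqrt2}\ge\frac z{8\sqrt2}.
\]
Since $mz<1$, we have $\delta_k\to0$, and \eqref{mm} fails.
\end{proof}

The proofs of Theorems~\ref{lln}, \ref{main} and~\ref{boot} never use the
relation between a vertex and its offspring. They hold as written for any
nonempty closed subset of $\{0,1\}^S$, with $S$ countable and weights on $S$
satisfying \eqref{weights}. BFFS anticipated an extension of this kind in their
final remarks. Taking $A=\{1,2,\dots\}$ covers trees with no bound on the
number of offspring. The weights must then decay within each generation in
order to be summable. When they are summable the limit is Gaussian, even if the
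mean number of offspring is infinite.

\end{document}
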